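# Adversarial Bandits with Cancelling Corruptions: A Threshold at Quadratic Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of a targeted attack on an adversarial bandit has to be charged to the attacker's budget. Yang et al. obtained regret $\widetilde O(\sqrt T+\Phi)$, where $\Phi$ is a known bound on the total variation of the cumulative corruption. We replace total variation by $q$-variation, which lets corruptions of opposite signs cancel. For a fixed number of arms, with $q$ and $\Phi$ known, we prove that this guarantee is attainable if and only if $q\le2$ when cancellation is counted within each arm, and if and only if $q=1$ when it is counted across arms. In both models we determine the minimax regret in $T$ and $\Phi$ for every $q\in[1,\infty]$, up to logarithmic factors. The dependence on the number of arms is also tight, except that for per-arm budgets with $q>2$ the matching lower bound uses an adaptive adversary. The `ExpRb` algorithm of Yang et al., with its prescribed tuning, loses a polynomial factor for every $q>1$. The upper bounds are attained by `HysRb`, a new algorithm that profits from oscillations of its own sampling probabilities.

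## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner chooses one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The rewards may be drawn from fixed distributions or, in the non-stochastic setting [2], chosen by an adversary. Because feedback in deployed systems can be manipulated, a growing literature adds an attacker who alters the rewards subject to a budget [3, 4, 5, 6].

Yang et al. [1] introduced non-stochastic bandits with a *targeted* attacker, who acts after seeing the chosen arm. If the corruptions $a(t)$ satisfy $\sum_t|a(t)|\le\Phi$ for a known $\Phi$, their algorithm `ExpRb` has regret $O(\sqrt{KT\log K}+K\Phi\log T)$. This is optimal up to logarithmic factors, and later work carried it over to adversarial linear bandits under the same budget [7, 8]. The related literature is reviewed in §A.

What remains open to substantial improvement is the budget itself. Take the routing application of [1], with delivered traffic as the reward. An attacker can hold packets in a small buffer and release them later. It then alters almost every observation, so $\sum_t|a(t)|$ is linear in $T$ and the bounds above are vacuous. Yet the net amount withheld never exceeds the size of the buffer. For stochastic rewards only this net amount matters (Remark 2.2). This paper determines how far that remains true for adversarial rewards.

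Table 1: Minimax regret up to logarithmic factors, for a known budget $\Phi\le T/K$

| Reference | Budget | Regret |
| --- | --- | --- |
| Yang et al. [1], with [2, 5] | $q=1$ | $\sqrt{KT}+K\Phi$ |
| Wan et al. [9] | bounded delays (pooled, $q=\infty$, $\Phi=\Theta(1)$) | $K^{1/3}T^{2/3}$ |
| **This work** | per-arm, $1\le q\le2$ | $\sqrt{KT}+K\Phi$ |
| **This work** | per-arm, $2<q\le\infty$ | $\sqrt{KT}+T(K\Phi/T)^{q/(2q-2)}$ (†) |
| **This work** | pooled, $1\le q\le\infty$ | $\sqrt{KT}+T(K\Phi/T)^{q/(3q-2)}$ |

(†) Tight for fixed $K$ against oblivious adversaries, and for all $K$ against adaptive ones. All other rows concern oblivious adversaries.

### 1.1 The Corruption Model

We keep the protocol of [1] and change only how the attack is measured. Cut time into intervals, record the net corruption on each, and take the $\ell_q$ norm of these numbers. The largest value over all cuts is the *$q$-variation* of the cumulative corruption. At $q=1$ it is the budget of [1], and at $q=\infty$ it is the size of the buffer. A *per-arm* budget keeps a separate account for each arm. A *pooled* budget keeps one account, so reward taken from one arm may be returned on another.

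### 1.2 Summary of Contributions

#### 1.2.1 Vulnerability and Regret Lower Bounds

In §3 we show that no algorithm has regret $\widetilde O(\sqrt T+\Phi)$ under per-arm budgets with $q>2$ (Theorem 1) or pooled budgets with $q>1$ (Theorem 2). This holds with two arms, an oblivious adversary and a known budget. We also construct, for every $q>1$, a per-arm attack of budget below $\sqrt T$ that forces regret $\widetilde\Omega(T^{1-1/(2q)})$ on `ExpRb` as tuned in [1] (Theorem 3).

#### 1.2.2 Robust Algorithm Design and Regret Analysis

In §4 and §5 we match the lower bounds, in the sense of Table 1. Given $q$ and $\Phi$, `HysRb` retains the regret bound of [1] under per-arm budgets for every fixed $q<2$, and loses one more logarithm at $q=2$ (Theorem 4). For fixed $K$, regret $\widetilde O(\sqrt T)$ is therefore possible against some attackers whose total absolute corruption is linear in $T$. A batched version handles pooled budgets (Theorem 5).

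## 2 Preliminaries and Problem Statement

### 2.1 Adversarial Bandits with Corruptions

Let $T\ge K\ge2$. An adversary assigns a reward $x_i(t)\in[0,1]$ to each arm and round. It is *oblivious* if it fixes all rewards in advance, and *adaptive* if $x(t)$ may depend on the play before round $t$. Unless we say otherwise, it is oblivious.

In round $t$ the learner selects $I_t$. The attacker, who knows the rewards and sees $I_t$, then chooses $a(t)$, and the learner receives
$$\tilde x(t)=x_{I_t}(t)-a(t)\in[0,1].$$
Following [1, Eq. (3)], the regret of an algorithm $\mathcal A$ is
$$\mathrm{Regret}(T,\mathcal A)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T\big(x_i(t)-\tilde x(t)\big).$$

### 2.2 Budgets with Cancellation

For a sequence $b\in\mathbb R^T$ and $1\le q<\infty$, let
$$V_q(b)=\max_{\mathcal S}\Big(\sum_{S\in\mathcal S}\Big|\sum_{t\in S}b(t)\Big|^q\Big)^{1/q},$$
where $\mathcal S$ ranges over families of disjoint intervals of $[T]$. Let $V_\infty(b)$ be the largest absolute sum over one interval. Each $V_q$ is a norm, $V_q$ is nonincreasing in $q$, and $V_1(b)=\sum_t|b(t)|$. The definition also gives
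$$V_q(b)\le V_\infty(b)^{1-1/q}\,V_1(b)^{1/q}.\tag{1}$$

Write $a_i(t)=\mathbb 1_{\{I_t=i\}}a(t)$.

**Definition 1** *A per-arm $(q,\Phi)$-attacker satisfies $\sum_iV_q(a_i)\le\Phi$ on every play. A pooled $(q,\Phi)$-attacker satisfies $V_q(a)\le\Phi$ on every play. As in [1], for fixed $K$, an algorithm is $\Phi$-robust against a class of attackers if its regret against that class is $\widetilde O(\sqrt T+\Phi)$.*

Every per-arm attacker is also a pooled attacker. For $q=1$, both classes equal the class studied in [1]. Throughout, $0<\Phi\le T/K$, and
$$\theta=\frac{K\Phi}{T},\qquad \alpha=\min\Big\{1,\frac q{2q-2}\Big\},\qquad \beta=\frac q{3q-2}.$$
Thus $\alpha=1$ exactly when $q\le2$, and $\beta=1$ exactly when $q=1$. At $q=\infty$ we have $\alpha=1/2$ and $\beta=1/3$.

**Remark 2.1** Crediting the learner with $x_{I_t}(t)$ in place of $\tilde x(t)$ changes the regret by at most $\Phi$ in every one of these models.

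**Remark 2.2** None of these distinctions matters for i.i.d. rewards. Run phased elimination, pulling each surviving arm $2^k$ times in a row in phase $k$. Even a pooled $(\infty,\Phi)$-attacker moves each block average by at most $\Phi2^{-k}$. Widening the confidence intervals by this amount costs $O(\Phi)$ per arm and phase, so the regret is $\widetilde O(\sqrt{KT}+K\Phi)$.

## 3 Vulnerability and Regret Lower Bounds

The first two theorems apply to every algorithm, including those that know $q$, $\Phi$ and $T$. Their implied constants are absolute. All proofs for this section are in §B.

**Theorem 1** *For every $q\in[1,\infty]$ and every algorithm $\mathcal A$, there are an oblivious adversary and a per-arm $(q,\Phi)$-attacker such that*
$$\mathrm{Regret}(T,\mathcal A)=\Omega\big(\sqrt{KT}+K\Phi+T(\Phi/T)^\alpha\big).$$
*With an adaptive adversary, the bound improves to $\Omega(\sqrt{KT}+T\theta^\alpha)$.*

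The attacker makes the feedback of one arm lag behind its rewards. Hiding $n$ swings of size $h$ in this way costs $hn^{1/q}$ in budget and causes regret $h\sqrt n$. The damage outgrows the cost precisely when $q>2$.

**Theorem 2** *For every $q\in[1,\infty]$ and every algorithm $\mathcal A$, there are an oblivious adversary and a pooled $(q,\Phi)$-attacker such that*
$$\mathrm{Regret}(T,\mathcal A)=\Omega\big(\sqrt{KT}+T\theta^\beta/\log^{3/2}T\big).$$

Here the attacker repeatedly moves reward from the best arm to the others. The damage is linear in the number of transfers, so it outgrows the cost for every $q>1$. The construction is that of Wan et al. [9], with the size and number of transfers fitted to the budget.

Theorem 1 leaves room for robustness under per-arm budgets with $1<q\le2$. The next result shows that `ExpRb` does not provide it.

**Theorem 3 (Vulnerability of `ExpRb`)** *Fix $q>1$, and let $K=2$ and $\Phi=\sqrt T/\log^2T$. Run `ExpRb` with the parameters of [1], namely $\gamma=\Phi$ and $\eta=\Theta(T^{-1/2})$. For all large $T$, there are an oblivious adversary and a per-arm $(q,\Phi)$-attacker such that the regret is $\Omega(T^{1-1/(2q)}/\log^4T)$.*

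For $q\le2$, the algorithm of the next section has regret $O(\sqrt T)$ on the same instances.

## 4 The `HysRb` Algorithm

Let $p_i(t)$ be the probability of selecting arm $i$ in round $t$, and let $u_i(t)=1/p_i(t)$ be its importance weight. `HysRb` uses the ordinary estimates
$$\hat x_i(t)=\mathbb 1_{\{I_t=i\}}u_i(t)\tilde x(t),\qquad \hat X_i(t)=\sum_{s\le t}\hat x_i(s).$$

For each arm it keeps $J$ *followers* of the importance weight. Follower $j$ moves only when it must in order to stay within relative distance $2^{-j}$:
$$z_{ij}(t+1)=\text{the point of }\Big[\frac{u_i(t+1)}{1+2^{-j}},\frac{u_i(t+1)}{1-2^{-j}}\Big]\text{ closest to }z_{ij}(t).\tag{2}$$
Let $L_{ij}(t)=\sum_{s<t}|z_{ij}(s+1)-z_{ij}(s)|$ be the distance it has travelled. The *bonus* of arm $i$ is
$$F_i(t)=\sqrt{Tu_i(t)}+2u_i(t)+\sum_{j=1}^J\gamma_j\big(z_{ij}(t)+2^{-j}L_{ij}(t)\big).\tag{3}$$

**Algorithm 1** The `HysRb` Algorithm

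1. **Initialization:** parameters $\gamma_1,\dots,\gamma_J\ge0$, and $u_i(1)=z_{ij}(1)=K$ for all $i,j$.
2. **For** $t=1,\dots,T$:
   - Draw $I_t$ with probabilities $1/u_i(t)$, observe $\tilde x(t)$, and update the $\hat X_i(t)$.
   - Find $\lambda_t$ and positive weights $u_i(t+1)$ such that, with the followers updated by (2),
$$\sum_i\frac1{u_i(t+1)}=1,\qquad \hat X_i(t)+F_i(t+1)=\lambda_t\quad\text{for all }i\in[K].\tag{4}$$

The system (4) reduces to one monotone equation in $\lambda_t$ and has a unique solution (§C.1).

### 4.1 The Bonus and Intuitions

The attack biases the estimate of arm $i$ by $\sum_tu_i(t)a_i(t)$. For $q=1$ this is at most $\Phi\max_tu_i(t)$, which is the quantity that `ExpRb` compensates. With cancellation, the attacker can withhold reward when $u_i$ is large and return it when $u_i$ is small. Its account is then back at zero, but the bias remains. Every oscillation of $u_i$ offers a new opportunity, and Theorem 3 exploits exactly this.

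The bonus must therefore grow with the oscillations of $u_i$ at every scale, and the learner must earn enough to pay for it. The followers do both jobs. When $u_i$ changes direction they stand still, so the bonus is temporarily less sensitive to $u_i$, and (4) moves the probabilities faster. This hysteresis makes the learner gain on every round trip of $u_i$. Roughly, a round trip of relative size $\delta$ earns an amount proportional to $\delta^2$, which is why the method reaches quadratic variation.

## 5 Regret Analysis

### 5.1 Summary and Highlights of the Results

Given $q$ and $\Phi$, set
$$J=\Big\lceil\alpha\log_2\frac1\theta\Big\rceil+1,\quad h_j=\Phi\,4^{-j/q},\quad H=\sum_{j=1}^J2^jh_j,\quad \gamma_j=2^{j+1}h_j+36H\,\mathbb 1_{\{j=1\}}.\tag{5}$$
Write $\ell=\log_2(2/\theta)$.

**Theorem 4** *Let $q\in[1,\infty]$. Against any oblivious or adaptive adversary and any per-arm $(q,\Phi)$-attacker, `HysRb` with the parameters (5) satisfies*
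$$\mathrm{Regret}(T,\texttt{HysRb})=O\Big(\sqrt{KT}+\min\Big\{\ell,\frac1{|1-2/q|}\Big\}\,\ell\,T\theta^\alpha\Big).$$
*In particular, for $q<2$ the regret is $O\big(\sqrt{KT}+\frac{K\Phi}{2-q}\log\frac{2T}{K\Phi}\big)$.*

**Theorem 5** *Let $q\in[1,\infty]$ and $\Phi$ be known. Against any oblivious adversary and any pooled $(q,\Phi)$-attacker, a batched version of `HysRb` has regret $O(\sqrt{KT}+\ell\,T\theta^\beta)$.*

Combining these with Theorems 1 and 2 at $\Phi=\sqrt T$ gives the thresholds.

**Corollary 6** *Fix $K\ge2$ and $q$. Suppose that the adversary is oblivious and the budget is known. A $\Phi$-robust algorithm exists for per-arm attackers if and only if $q\le2$, and for pooled attackers if and only if $q=1$.*

**Remark 5.1** The proof of Theorem 4 uses only $\max_iV_q(a_i)\le\Phi$, and the attackers in Theorem 1 corrupt a single arm. The results are therefore the same if each arm has its own budget $\Phi$.

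### 5.2 Regret Analysis of `HysRb`

The analysis has two parts. The first shows that the learner's reward keeps up with every arm's estimate *plus its bonus*. Let $\Gamma=2+\sum_j\gamma_j$ and $f(y)=y\big(1+\log(2+8T/y)\big)$.

**Lemma 7** *For any parameters $\gamma_j\ge0$, any adversary, any attacker and any arm $i$,*
$$\mathbb E\Big[\hat X_i(T)+F_i(T+1)-\sum_t\tilde x(t)\Big]\le6\sqrt{KT}+f(K\Gamma).$$

The second shows that the bonus covers the bias.

**Lemma 8** *With the parameters (5), on every play, for every arm $i$ and every sequence $b$ with $V_q(b)\le\Phi$,*
$$\sum_tu_i(t)b(t)\le F_i(T+1)+2^{1-J}\sum_tu_i(t)|b(t)|.$$

Since $x_i(t)$ and $u_i(t)$ are determined before $I_t$ is drawn,
$$\mathbb E\sum_tx_i(t)=\mathbb E\Big[\hat X_i(T)+\sum_tu_i(t)a_i(t)\Big].\tag{6}$$
Apply Lemma 8 to $b=a_i$, and note that $\mathbb E[u_i(t)|a_i(t)|]\le1$. Lemma 7 then yields
$$\mathrm{Regret}(T,\texttt{HysRb})\le6\sqrt{KT}+f(K\Gamma)+2^{1-J}T.\tag{7}$$
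The lemmas are proved, and Theorems 4 and 5 deduced, in §C.

## 6 Concluding Remarks

This paper located the point at which the guarantee of [1] stops tolerating cancellation. With a known budget, it extends to quadratic variation within each arm and no further. Across arms it does not extend to any $q>1$.

Two questions are left open. For per-arm budgets with $q>2$ and an *oblivious* adversary, our bounds differ by a factor of up to $K^\alpha$. We have also not determined the exact logarithmic factors, including whether the second logarithm at $q=2$ is needed.

## 7 Broader Impacts

The results are theoretical. They show that checking totals does not certify that a feedback channel is safe for a non-stochastic learner: an attacker whose accounts balance can still cause large regret, especially if the totals are pooled across actions.

---

# Supplementary Material

## A Related Work

### A.1 Corrupted and Delayed Feedback

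Stochastic bandits with corruptions were studied in [3, 4] for attackers who do not see the current action, and in [5, 6] for attackers who do. The latter papers prove lower bounds of order $K\Phi$. For adversarial rewards, [1] was extended to linear bandits by Liu et al. [7], and Di and Gu [8] recently obtained the near-optimal rate there. All of these budgets depend on the magnitudes of the corruptions and give no credit for cancellation.

The closest work that involves cancellation concerns composite anonymous feedback, where each reward is spread over the next few rounds. If the spreading is oblivious, square-root regret is possible [11]. If it adapts to the learner, Wan et al. [9] prove that the rate is $\widetilde\Theta(K^{1/3}T^{2/3})$ for constant delays. Theorems 2 and 5 extend that rate to all $q$ and $\Phi$. The proof of Theorem 2 uses their two-state attacker and the multi-scale random walk of Dekel et al. [10]. The batching in Theorem 5 also follows [9]. Repeating rewards in blocks, as in Theorem 1, is a standard device for delayed feedback [12].

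### A.2 Algorithmic and Analytic Tools

`HysRb` has the implicitly normalized form of [13]. The first two terms of (3) correspond to the Tsallis and log-barrier regularizers. Negative regret terms proportional to $\max_t1/p_i(t)$ appear in [14], and the compensation in [1] has the same form. Choosing a bonus jointly with the next distribution follows [15].

The update (2) is a multiplicative version of the play operator of hysteresis theory [16]. Lemma 8 is a weighted inequality of Young's type [17], and its proof by approximation at successive scales is in the spirit of [18]. What is new, to our knowledge, is a negative regret term that grows with the oscillations of $1/p_i(t)$ at all scales, and the threshold that results from it.

## B Proofs of the Lower Bounds

Let $N_i$ be the number of pulls of arm $i$, and let $N=\lfloor3T/(2K)\rfloor$. Under any law $\mathbb P_0$ of the play, some arm $i$ has $\mathbb E_0N_i\le T/K$. By Markov's inequality and $K\ge2$,
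$$\mathbb P_0(N_i\le N)\ge\tfrac13,\qquad T-N\ge T/4.\tag{8}$$
Our instances are random. In each case, averaging gives a fixed instance with at least the same regret.

We first recall the known bound $\Omega(\sqrt{KT}+K\Phi)$. The term $\sqrt{KT}$ holds for all $T\ge K\ge2$ without any attack [2]. For the other term, let $T'=\lfloor2K\Phi/3\rfloor$. Under all-zero feedback, Markov's inequality gives an arm that is pulled at most $\Phi$ times in the first $T'$ rounds with probability at least $1/3$. Give that arm reward 1 in those rounds, set all other rewards to 0, and erase the reward of its first $\lfloor\Phi\rfloor$ pulls. The regret is at least $T'/3$. This attacker is admissible in both models for every $q$.

This proves Theorem 1 for $q\le2$. For $q>2$ we use the identity $1-1/q=1/(2\alpha)$.

### B.1 Proof of Theorem 1: Oblivious Adversary

Let $n=\lceil32(T/\Phi)^{2\alpha}\rceil$. It suffices to prove regret $\Omega(T/\sqrt n)$. If $n>T$, this follows from the bound $\Omega(\sqrt{KT})$.

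Otherwise, form $n$ blocks of $\tau=\lfloor T/n\rfloor$ rounds, and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. In block $k$, arm 1 pays $(1+\sigma_k)/2$. All other rewards, including those after the last block, equal $1/2$ and are not corrupted.

**The attack.** Let $D_k$ be the net corruption before block $k$. At each pull of arm 1 in block $k$, the attacker displays $1/2+D_k/\tau$. After $r\le\tau$ such pulls, the net corruption is
$$\Big(1-\frac r\tau\Big)D_k+\frac r\tau\cdot\frac{\sigma_k\tau}2.$$
By induction it stays in $[-\tau/2,\tau/2]$, so the displayed values lie in $[0,1]$. Moreover $V_\infty(a_1)\le\tau$ and $V_1(a_1)\le n\tau$. By (1),
$$V_q(a_1)\le\tau n^{1/q}\le Tn^{-1/(2\alpha)}\le\Phi.$$

**The regret.** The actions in block $k$ are independent of $\sigma_k$. Hence $\mathbb E\sum_tx_{I_t}(t)=T/2$, and $\mathbb E\sum_t\tilde x(t)\le T/2+\tau/2$. By Khintchine's inequality $\mathbb E|\sum_k\sigma_k|\ge\sqrt{n/2}$, the best arm earns on average
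$$\frac T2+\frac\tau2\,\mathbb E\Big(\sum_k\sigma_k\Big)_+\ge\frac T2+\frac\tau4\sqrt{n/2}.$$
Since $n\ge32$, the average regret is at least $\frac\tau8\sqrt{n/2}=\Omega(T/\sqrt n)$. $\square$

### B.2 Proof of Theorem 1: Adaptive Adversary

Let $n=\lceil C\theta^{-2\alpha}\rceil$ for a large absolute constant $C\ge9$. Again it suffices to prove regret $\Omega(T/\sqrt n)$. If $n>N$, then $T/\sqrt n\le\sqrt{KT}$ and we are done. Otherwise let $m=\lceil N/n\rceil$, so that
$$N\le mn\le3T/K.\tag{9}$$

Group the successive pulls of each arm into *runs* of $m$ pulls. Let $\mathbb P_0$ be the law of the play when each run displays one fresh fair bit at all its pulls. Choose $i$ by (8), and let $\Delta=1/(9\sqrt n)$.

**The instance.** Draw independent bits $B_{k,r}$ for $k\in[K]$ and $r\ge0$. Their mean is $1/2+\Delta$ for $k=i$ and $1/2$ otherwise. While the next pull of arm $k$ belongs to its $r$-th run, set $x_k(t)=B_{k,r}$. During run $r\le n$ of arm $i$, the attacker displays $B_{i,r-1}$. After $n$ runs of arm $i$, the attack ends and the reward of that arm is instead the constant $1/2+\Delta$.

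After $s\le m$ pulls of run $r\le n$, the net corruption is $(m-s)B_{i,r-1}+sB_{i,r}-mB_{i,0}$. Thus $V_\infty(a_i)\le m$ and $V_1(a_i)\le mn$. By (1) and (9),
$$V_q(a_i)\le mn^{1/q}\le\frac{3T}Kn^{-1/(2\alpha)}\le\Phi.$$

**The regret.** The current bit of arm $i$ has never been displayed. Given the learner's information and $I_t$, the mean of $x_i(t)$ is therefore $1/2+\Delta$.

For $k\ne i$, the decision to start a run is independent of that run's bit. If every started run were completed, the centered reward $x_k-1/2$ collected from arm $k$ would have mean zero. The one unfinished run changes this by at most $m/2$. Finally, $|\sum_ta(t)|\le m$. Altogether,
$$\mathbb E\sum_t\big(x_i(t)-\tilde x(t)\big)\ge\Delta\,\mathbb E[T-N_i]-Km.$$

Under both laws, the event $\{N_i\le N\}$ is the same function of the learner's coins, the bits of the other arms, and the first $n$ bits displayed by arm $i$. Each of those $n$ bits has relative entropy at most $4\Delta^2$ from a fair bit. By Pinsker's inequality, the event has probability at least $1/3-\Delta\sqrt{2n}\ge1/6$. The regret is thus at least
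$$\frac{\Delta T}{24}-Km\ge\frac T{216\sqrt n}-\frac{3T}n,$$
which is $\Omega(T/\sqrt n)$ when $C$ is large. $\square$

### B.3 Proof of Theorem 2

Let $n=\lceil\theta^{-2\beta}\rceil$. As in §B.2, we may assume $n\le N$, and we take $m=\lceil N/n\rceil$, which satisfies (9). Put
$$d=\lfloor\log_2T\rfloor+1,\qquad \nu=\frac1{16d},\qquad \varepsilon=\frac{\nu}{6\sqrt{dn}}.$$

**The rewards.** Let $\rho(t)$ be $t$ with its lowest nonzero binary digit cleared. Define $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\nu^2)$ variables.

Each $W_t$ has variance at most $d\nu^2$. So the event $G=\{\max_t|W_t|\le1/4\}$ fails with probability at most $2Te^{-8d}<1/12$. Also, each round lies in at most $d$ of the intervals $(\rho(t),t]$, because they have at most $d$ different lengths and those of equal length are disjoint.

Let $\mathbb P_0$ be the law of the play under feedback $1/2+W_t$, and choose $i$ by (8). For this purpose, extend the algorithm arbitrarily to feedback outside $[0,1]$. On $G$, set
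$$x_k(t)=1/2+W_t+\varepsilon\mathbb 1_{\{k=i\}}.$$
Off $G$, set all rewards to $1/2$ and do not attack.

**The attack.** The attacker has a state $c_t\in\{0,1\}$, with $c_0=c_1=0$, and displays $Y_t=1/2+W_t+\varepsilon c_t$.

- In state 0 it takes $\varepsilon$ from each pull of arm $i$. It switches state after $m$ such pulls.
- In state 1 it adds $\varepsilon$ to each pull of another arm. It switches state after $m$ such pulls.

After $2n$ switches the attack stops, and we set $c_t=0$ from then on.

The net corruption stays in $[0,\varepsilon m]$, and $V_1(a)\le2n\varepsilon m$. Using (1), (9) and $3/2-1/q=1/(2\beta)$,
$$V_q(a)\le2\varepsilon mn^{1/q}\le\frac TKn^{1/q-3/2}\le\Phi.$$

**The regret.** Let $\mathbb P_1$ be the law of the play when the feedback is $Y_t$ in all rounds, whether or not $G$ holds. Set $Y_0=1/2$. Given the past, $Y_t-Y_{\rho(t)}$ is Gaussian with variance $\nu^2$ and mean $\varepsilon(c_t-c_{\rho(t)})$. This mean is nonzero for at most $2nd$ values of $t$. The chain rule gives
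$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le nd\varepsilon^2/\nu^2=1/36.$$
By Pinsker's inequality, $\mathbb P_1(N_i\le N)\ge1/6$.

The attack can stop only after at least $mn\ge N$ pulls of arm $i$. So on $G\cap\{N_i\le N\}$, arm $i$ is never pulled after the attack stops, and the play under $\mathbb P_1$ coincides with the real play. This event has probability at least $1/12$.

On $G$, the realized regret against arm $i$ is $\varepsilon(T-N_i)+\sum_ta(t)$, and both terms are nonnegative. Off $G$ it is zero. The expected regret is therefore at least $\varepsilon T/48=\Omega(T\theta^\beta/\log^{3/2}T)$. $\square$

### B.4 Proof of Theorem 3

For $K=2$, `ExpRb` uses
$$\hat x_i(t)=\mathbb 1_{\{I_t=i\}}\frac{\tilde x(t)+\delta(t)}{p_i(t)},\qquad p_i(t)=(1-\eta)\pi_i(t)+\frac\eta2,\qquad \pi_i(t)\propto e^{\eta\hat X_i(t-1)/2}.$$
We need only two facts about its compensation: $\delta(t)\ge0$, and $\sum_t\delta(t)\le2\gamma\log(2/\eta)$ [1, Lemma 4]. Let $y=\frac\eta2(\hat X_1-\hat X_2)$. The attacker can compute $y$ from the play.

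**The instance.** Put $\tau=\lceil2/\eta\rceil$, $n=\lfloor\Phi\rfloor$ and $h=\Phi/(2n^{1/q})$. There are $n$ cycles, each with two phases of $\tau$ rounds. The rewards are $(1,0)$ in the first phase and $(0,1-h/(2\tau))$ in the second. Arm 1 thus gains $h/2$ over arm 2 per cycle. The cycles take $O(T/\log^2T)$ rounds, and all later rewards are zero.

The attacker acts in a cycle only if $y\ge0$ at its start. In the first phase it withholds reward from arm 1 as early as possible, until the net corruption reaches $h$. In the second phase it returns reward to arm 1 as early as possible, until the net corruption is 0. On every play, $V_\infty(a_1)\le h$ and $V_1(a_1)\le2nh$, so $V_q(a_1)\le\Phi$ by (1).

**A good event.** Stop the analysis at the end of the last cycle, or earlier if $|y|$ exceeds 2. Until then, $1/p_i(t)\le10$ for large $T$. Write
$$\hat X_1=X_1-A+E_1,\qquad \hat X_2=X_2+E_2.$$
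Here $X_i$ is the true cumulative reward, $A=\sum_ta(t)/p_1(t)$, and $E_i$ consists of a martingale with bounded increments plus the compensation.

The compensation contributes $O(\sqrt T/\log T)$. By Azuma's inequality and a union bound, the following hold up to the stopping time with probability $1-o(1/T)$:

- $|E_1|+|E_2|\le\zeta:=\sqrt T/\log^{1/4}T$ at all times.
- In every phase, arm 1 is pulled at least $h$ times in the first $\lceil\tau/\log T\rceil$ rounds.

We work on this event.

**The dynamics.** Let $D=X_1-X_2-A$, so that $|2y/\eta-D|\le\zeta$. We claim that $|D|\le\zeta+h$ at every cycle boundary.

Suppose this holds at the start of a cycle. Then $y=o(1)$ there. During the cycle, $y$ rises to $1+o(1)$ and returns to $o(1)$, so it does not trigger the stopping rule. Also $1/p_1=1+e^{-y}+o(1)$.

If the cycle is attacked, $h$ is withheld at weight $2+o(1)$ and returned at weight $1+e^{-1}+o(1)$. Hence $D$ changes by $(e^{-1}-1/2+o(1))h\in[-h,0]$. If it is not attacked, $D$ changes by $h/2$. A cycle is attacked when $D>\zeta$ and is not attacked when $D<-\zeta$. The claim follows by induction.

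**The regret.** We have $\pi_i(t)/p_i(t)\ge1-5\eta$. By Jensen's inequality, $\frac2\eta\log\big(\frac12\sum_ie^{\eta\hat X_i/2}\big)$ increases in round $t$ by at least $\sum_i\pi_i(t)\hat x_i(t)\ge(1-5\eta)\tilde x(t)$. At the end of the last cycle, therefore,
$$\sum_t\tilde x(t)\le\max_i\hat X_i+5\eta T\le X_2+O(\sqrt T)=X_1-\frac{nh}2+O(\sqrt T).$$
The complement of the good event lowers the expected regret by $o(1)$. Finally, $nh=\Omega(T^{1-1/(2q)}/\log^4T)$, which dominates $\sqrt T$ because $q>1$. $\square$

## C Regret Analysis of `HysRb`: Proofs of Theorems 4 and 5

### C.1 Proof of Lemma 7

**The update is well defined.** Regard $F_i(t+1)$ as a function of the candidate weight $u=u_i(t+1)>0$. The new follower $z'$ is continuous and nondecreasing in $u$, and $z'+2^{-j}|z'-z_{ij}(t)|$ is increasing in $z'$. So each summand of (3) is continuous and nondecreasing in $u$.

Their sum is strictly increasing and unbounded. It equals $F_i(t)$ at $u=u_i(t)$, and it has a finite limit $\phi_i$ as $u\to0$. For each $\lambda>\max_i(\hat X_i(t)+\phi_i)$, the equations $\hat X_i(t)+F_i(t+1)=\lambda$ thus determine weights $u_i(\lambda)$. The sum $\sum_i1/u_i(\lambda)$ decreases continuously and strictly from $\infty$ to 0. Hence (4) has a unique solution.

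Put $\lambda_0=F_i(1)=\sqrt{KT}+K\Gamma$. For all $i$ and $t$,
$$\lambda_t-\lambda_{t-1}=\hat x_i(t)+F_i(t+1)-F_i(t).\tag{10}$$
This difference is nonnegative. Otherwise every $F_i$, and so every $u_i$, would strictly decrease, contradicting the normalization. We will average (10) with the weights $p_i(t+1)$.

**The estimates.** Let $u$ and $u'$ be the weights of arm $I_t$ in rounds $t$ and $t+1$, and suppose $u'<u$. By (10), the bonus of this arm drops by at most $u$. No summand of (3) increases, so
$$2(u-u')\le u,\qquad \sqrt T\big(\sqrt u-\sqrt{u'}\big)\le u.$$
The first inequality gives $u'\ge u/2$. Writing $u-u'=(\sqrt u-\sqrt{u'})(\sqrt u+\sqrt{u'})$, we get
$$\frac u{u'}-1\le s_t:=\min\big\{1,4\sqrt{u/T}\big\}.$$
This holds trivially if $u'\ge u$. Consequently,
$$\sum_ip_i(t+1)\hat x_i(t)\le\tilde x(t)+s_t,\qquad \mathbb E s_t\le\frac4{\sqrt T}\,\mathbb E\sum_i\sqrt{p_i(t)}\le4\sqrt{K/T}.\tag{11}$$

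**The bonuses.** Fix any arm, and let primes denote values in round $t+1$. Whatever the sign of $u'-u$,
$$\frac{\sqrt{u'}-\sqrt u}{u'}\le\frac1{\sqrt u}-\frac1{\sqrt{u'}},\qquad \frac{u'-u}{u'}\le\log\frac{u'}u.$$
If follower $j$ moves up, then $u'=(1+2^{-j})z'$. If it moves down, then $u'=(1-2^{-j})z'$. In every case,
$$\frac{z'-z+2^{-j}|z'-z|}{u'}=\frac{z'-z}{z'}\le\log\frac{z'}z.\tag{12}$$
The distance travelled has disappeared from the right-hand side, and all three bounds telescope. Summing over $t$,
$$\sum_tp_i(t+1)\big(F_i(t+1)-F_i(t)\big)\le\sqrt{\frac TK}+2\log\frac{u_i(T+1)}K+\sum_j\gamma_j\log\frac{z_{ij}(T+1)}K.$$
We have $2u_i(T+1)+\sum_j\gamma_jz_{ij}(T+1)\le F_i(T+1)\le\lambda_T$. By concavity, the logarithmic terms sum to at most $\Gamma\log r$, where $r=\lambda_T/(K\Gamma)$.

**Conclusion.** Combining this with (10) and (11),
$$\lambda_T\le\sum_t\big(\tilde x(t)+s_t\big)+2\sqrt{KT}+K\Gamma(1+\log r).\tag{13}$$
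Since $K\le T$, this implies $r\le4T/(K\Gamma)+1+\log r$. As $\log r\le r/2$, we get $r\le2+8T/(K\Gamma)$. Substitute this into (13), take expectations, and use $\lambda_T=\hat X_i(T)+F_i(T+1)$. $\square$

### C.2 Proof of Lemma 8

We start with a decomposition of the corruption.

**Lemma 9** *Let $V_q(b)\le\Phi$, let $n\ge1$ be real, and put $h=\Phi n^{-1/q}$. Then $b=b'+b''$, where every prefix sum of $b'$ is at most $h$ in absolute value and $\sum_t|b''(t)|\le nh$.*

*Proof.* Scan $b$ from left to right. Whenever the sum since the last cut exceeds $h$ in absolute value, make a cut and set $b''(t)$ to that sum. In all other rounds set $b''(t)=0$. The prefix sums of $b'=b-b''$ are then bounded by $h$.

The nonzero values of $b''$ are sums of $b$ over disjoint intervals, and each exceeds $h$ in absolute value. For finite $q$, this gives $\sum_t|b''(t)|\le h^{1-q}\Phi^q=nh$. For $q=\infty$ we have $h=\Phi$, and no cut occurs. $\square$

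For any sequence $w$, apply summation by parts to $b'$ and bound the contribution of $b''$ directly. Since $n+1\le2n$,
$$\sum_tw(t)b(t)\le h\sum_{t<T}|w(t+1)-w(t)|+2nh\max_t|w(t)|.\tag{14}$$

Now fix an arm and drop its index. Let $U=\max_{t\le T}u(t)$ and $L_j=L_j(T+1)$, and put $z_0=0$ and $L_0=0$. By (2),
$$z_j\le2u,\qquad |u-z_j|\le2^{-j}z_j\le2^{1-j}u\qquad(j\ge1).$$
Decompose
$$u=\sum_{j=1}^Jw_j+(u-z_J),\qquad w_j=z_j-z_{j-1}.$$
The remainder $u-z_J$ contributes at most $2^{1-J}\sum_tu(t)|b(t)|$.

Each $w_j$ satisfies $|w_j|\le6\cdot2^{-j}U$ and has total variation at most $L_j+L_{j-1}$. Apply (14) to $w_j$ with $n=4^j$, so that $h=h_j$. As $h_j$ is nonincreasing in $j$,
$$\sum_{j=1}^J\sum_tw_j(t)b(t)\le\sum_{j=1}^J\Big(h_j(L_j+L_{j-1})+12\cdot2^jh_jU\Big)\le2\sum_{j=1}^Jh_jL_j+12HU.$$
Since $u\le\frac32z_1$ in every round,
$$U\le\tfrac32\big(z_1(T+1)+L_1\big)\le3\big(z_1(T+1)+L_1/2\big).$$
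By the choice of $\gamma_j$ in (5),
$$2\sum_jh_jL_j+12HU\le\sum_j\gamma_j\big(z_j(T+1)+2^{-j}L_j\big)\le F(T+1).\qquad\square$$

### C.3 Proof of Theorem 4

We evaluate (7). By (5), we have $2^{1-J}T\le T\theta^\alpha$, $2^J\le4\theta^{-\alpha}$, $J\le2\ell$ and $\Gamma=2+38H$. Moreover,
$$KH=T\theta\sum_{j=1}^J2^{j(1-2/q)}.$$
For $q\le2$, each term on the right is at most $T\theta=T\theta^\alpha$. For $q>2$, each is at most $4T\theta^{1-\alpha(1-2/q)}=4T\theta^\alpha$. The sum is geometric, so $KH=O(\kappa T\theta^\alpha)$, where $\kappa=\min\{\ell,|1-2/q|^{-1}\}\ge1$.

The function $f$ is increasing and $f(y)/y$ is decreasing. Therefore
$$f(K\Gamma)\le f(2K)+O(\kappa)\,f(T\theta^\alpha)=O\big(\sqrt{KT}+\kappa\,\ell\,T\theta^\alpha\big).\qquad\square$$

### C.4 Proof of Theorem 5

If $\theta^\beta>1/2$, the claim is trivial. Otherwise put
$$n=\theta^{-2\beta},\qquad h=\Phi n^{-1/q},\qquad \tau=\max\{1,\lfloor T/(Kn)\rfloor\},\qquad M=\lfloor T/\tau\rfloor.$$
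Then $Knh=T\theta^\beta=T/\sqrt n$, $\tau\ge T/(2Kn)$ and $M\ge K$.

Run `HysRb` for $M$ steps, tuned for exponent 1 and budget $\Phi'=nh/\tau$. This tuning is allowed because $K\Phi'\le T/(2\tau)\le M$. In each step, play the chosen arm for $\tau$ consecutive rounds and report the average displayed reward. The adversary is oblivious, so the true batch averages are fixed in advance and (6) holds for the batches.

Let $\bar a(k)$ be the average corruption in batch $k$. By Lemma 9 applied to $a$,
$$|\bar a(k)|\le2h/\tau+c(k),\qquad\text{where } c(k)\ge0\text{ and }\sum_kc(k)\le\Phi'.$$
Split $\bar a(k)$ into its projection onto $[-2h/\tau,2h/\tau]$ and a remainder. The projections contribute at most $2hM/\tau$ to (6). The remainders are bounded by 1 and have absolute sum at most $\Phi'$, so Lemma 8 applies to their restriction to any arm.

The derivation of (7) and the calculation in §C.3 now bound the regret over batches by $O(\sqrt{KM}+K\Phi'\ell)+2hM/\tau$. Here we used $2M/(K\Phi')\le2\theta^{-\beta}\le2/\theta$. Multiplying by $\tau$ and adding the fewer than $\tau$ leftover rounds gives
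$$\mathrm{Regret}=O\Big(\sqrt{KT\tau}+Knh\,\ell+\frac{hT}\tau\Big).$$
Finally, $\sqrt{KT\tau}\le\sqrt{KT}+T/\sqrt n$ and $hT/\tau\le2Knh$. The regret is therefore $O(\sqrt{KT}+\ell\,T\theta^\beta)$. $\square$
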